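# Breaking the Vicious Cycle: Which Normalization Placements Stabilize Transformer Training at Every Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalization layers are placed in transformers to keep gradients under control. The usual justifications bound the gradient at fixed weights or assume a smooth loss, so they do not say what happens along a training run. In this paper, we prove a stability theorem for entire runs of softmax transformers of any depth and width. For three normalization placements, clipped SGD with momentum and weight decay $\lambda$ has a gradient spike on at most an $O(T^{-\kappa}+\lambda^\kappa)$ fraction of its first $T$ steps, for some $\kappa>0$. This holds for every learning rate, initialization, dataset and batch order, with no smoothness assumption. The other 29 placements in a natural family of 32 have no such guarantee. They include Pre-Norm and HybridNorm, although one extra trainable scalar repairs HybridNorm. The proof rests on a general speed limit: bounded gradient steps on bounded, globally subanalytic maps escape to infinity polynomially more slowly than $\sqrt T$.

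## 1 Introduction

Zhuo et al. [1] proposed HybridNorm, which combines QKV-Norm in attention with Post-Norm in the feed-forward network (FFN). They attribute instability to a "vicious cycle" in which large weights and large gradients feed each other. From Jacobian bounds for one attention layer, they infer that QKV-Norm is more stable than Pre-Norm with QK-Norm, and that the latter is more stable than Pre-Norm. The underlying question is about trajectories: **for which placements is it impossible for training to sustain large gradients?**

Pointwise bounds cannot answer this. The Jacobian of $\mathrm{Norm}(xW)$ with respect to $W$ has size $\|x\|/\|xW\|$, which is unbounded on every sphere $\|W\|=R$. However large the weights grow, there are nearby weights at which this Jacobian is arbitrarily large. In a deep network these singular sets are curved and intersect one another. The theory of scale-invariant training [2, 3] excludes them by assumption. Appendix A discusses earlier work in more detail.

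We answer the question with the singularities left in place. Our contributions are as follows.

- **Stability at every learning rate.** We show that gradient spikes die out at a polynomial rate for Pre-QK-Pre, Pre-QKV-Pre and QKV-Pre transformers of any size (Theorem 1).
- **A complete classification.** Each of the other 29 placements admits a run whose gradient never decays (Theorem 2). A one-parameter reparametrization of HybridNorm regains the guarantee.
- **A speed limit for gradient methods.** We bound the growth of the iterates for arbitrary bounded, globally subanalytic maps, even when their Jacobians are unbounded and the loss is chosen adversarially at each step (Theorem 4).

## 2 Preliminaries

**Placements.** As in the analysis of [1], $\mathrm{Norm}(x)=\sqrt n\,x/\|x\|$ for $x\in\mathbb R^n$. For $\#\subseteq\{Q,K,V\}$, let $\mathrm{MHA}_\#$ be causal multi-head softmax attention in which the listed vectors are normalized in each head. Let $\mathrm{FFN}(X)=\mathrm{relu}(XW_1)W_2$. A block is

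$$
Y^l=\mathrm{MHA}_\#(N_{\rm in}(X^l))+X^l,\qquad X^{l+1}=\mathrm{FFN}(\mathrm{Norm}(Y^l))+N_{\rm skip}(Y^l),
\tag{1}
$$

where $N_{\rm in},N_{\rm skip}\in\{\mathrm{id},\mathrm{Norm}\}$. This gives 32 placements, which we name as in [1].

The rows of $X^0$ come from a trainable embedding $E$. The output is $H=\mathrm{Norm}(X^L)$, and the logits are $HU$ for a readout matrix $U$. The vector $\theta$ collects $E$ and all weights in the blocks.

**Training.** Fix a finite set of input sequences. At step $t$, let $\mathcal L_t$ be the average cross-entropy of a minibatch against given target distributions. Starting from $m_{-1}=0$, we run

$$
g_t=\mathrm{clip}_\gamma(\nabla\mathcal L_t(\theta_t)),\qquad m_t=\beta m_{t-1}+g_t,\qquad \theta_{t+1}=(1-\lambda)\theta_t-\eta m_t.
\tag{2}
$$

Here $\mathrm{clip}_\gamma(g)=g\min(1,\gamma/\|g\|)$, and backpropagation uses $\mathrm{relu}'(0)=0$. We consider every run that is defined, meaning that it never normalizes a zero vector.

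## 3 Self-Stabilizing Placements

Call a placement **self-stabilizing** if $T^{-1}\sum_{t<T}\|g_t\|^2\to0$ in every run with $\lambda=0$, for every network size and dataset.

We also consider **HybridNorm$^+$**, which adds to $\theta$ one scalar $\sigma$ shared by all blocks:

$$
Y^l=\mathrm{MHA}_{QKV}(X^l)+X^l,\qquad X^{l+1}=\mathrm{FFN}(\mathrm{Norm}(Y^l))+\sigma\,\mathrm{Norm}(Y^l).
$$

For $\sigma>0$ it represents exactly the same functions as HybridNorm, by the symmetry in Section 4.1.

| Placement | $N_{\rm in}$ | $\#$ | $N_{\rm skip}$ | Self-stabilizing |
|---|---|---|---|---|
| Pre-QK-Pre | Norm | QK | id | yes |
| Pre-QKV-Pre | Norm | QKV | id | yes |
| QKV-Pre | id | QKV | id | yes |
| Pre-Norm | Norm | $\emptyset$ | id | no |
| HybridNorm | id | QKV | Norm | no |
| The other 27 placements in (1) | | | | no |
| HybridNorm$^+$ | id | QKV | $\sigma\,$Norm | yes |

**Theorem 1.** *Fix a Pre-QK-Pre, Pre-QKV-Pre, QKV-Pre or HybridNorm$^+$ transformer of any size, and a finite set of inputs. There is $\kappa>0$ with the following property. For all $\eta,\gamma,B>0$, $\beta\in[0,1)$ and $\theta_0$, there is $C$ such that*

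$$
\frac1T\sum_{t<T}\|g_t\|^2\le C\,(T^{-\kappa}+\lambda^\kappa)\qquad\text{for all }T\ge1\text{ and }\lambda\in[0,1].
$$

*The minibatches, targets and readouts may change arbitrarily from step to step, subject to $\|U_t\|\le B$.*

In particular, for $\varepsilon\le\gamma$, the fraction of steps with $\|\nabla\mathcal L_t(\theta_t)\|\ge\varepsilon$ is at most $C\varepsilon^{-2}(T^{-\kappa}+\lambda^\kappa)$. The exponent does not depend on the learning rate.

**Theorem 2.** *For each of the other 29 placements in (1), there are a one-block network of width at most 3, an initialization and two minibatches with the following property. For every $\gamma>0$ there is $\eta>0$ such that the run that alternates the minibatches, with $\beta=\lambda=0$, has period two and constant $\|g_t\|>0$. If $\gamma$ is small enough, every step is clipped.*

*For Pre-Norm and HybridNorm the two minibatches can be taken equal, so the run is full-batch gradient descent.*

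Thus a placement in (1) is self-stabilizing exactly when three conditions hold:

1. Both queries and keys are normalized.
2. The value path is normalized, either before or after $W_V$.
3. The skip path is not normalized.

This confirms the advantage of QK-Norm over Pre-Norm that [1] predicted. By the same criterion, normalizing values is needed only when the input normalization is removed. The Post-Norm half of HybridNorm loses the guarantee, but only because of how it is parametrized.

**Remark 1.** The proof of Theorem 1 uses only that the output is bounded, globally subanalytic and invariant under a scaling with positive exponents. It therefore also covers rotary embeddings, grouped-query attention, ReGLU, and scale-invariant ReLU networks with a normalized output.

## 4 Theoretical Analysis

### 4.1 Benefits of Scaling Symmetry

Consider one of the four architectures in Theorem 1, and let $c>0$. Multiply $W_Q,W_K,W_V,W_1,W_2$ by $c$, and multiply $E$ and $\sigma$ by $c^2$. Multiply $W_O$ by $c^2$ if $V\in\#$, and by $c$ otherwise.

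By induction on $l$, the attention weights are unchanged and each $X^l$ is multiplied by $c^2$. Hence $H$ is unchanged. Write this scaling as $\theta_i\mapsto c^{a_i}\theta_i$ with $a_i\in\{1,2\}$, and set $\langle x,y\rangle_a=\sum_i a_ix_iy_i$. Differentiating at $c=1$ gives

$$
\langle\theta_t,g_t\rangle_a=0.
\tag{3}
$$

For $\beta=\lambda=0$, we obtain a weighted form of the norm-growth identity of [2]:

$$
\|\theta_T\|_a^2=\|\theta_0\|_a^2+\eta^2\sum_{t<T}\|g_t\|_a^2.
$$

Sustained large gradients therefore force the weights to grow like $\sqrt T$.

**Remark 2.** Symmetry alone does not rule this out. In the plane, take unit steps perpendicular to the current position, alternately clockwise and counterclockwise. The polar angles are the partial sums of an alternating series with strictly decreasing terms, so they are distinct and isolated. A sum of disjoint bumps in the angle gives a bounded scale-invariant loss, smooth off one ray, for which this path is gradient descent. Its gradient has norm one forever.

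### 4.2 Benefits of Tame Geometry

The loss in Remark 2 has infinitely many oscillations, which a finite normalized network cannot have. The following theorem turns this finiteness into a bound on the dynamics.

**Theorem 3 (Informal version of Theorem 4).** *Let $F$ be a bounded, globally subanalytic map. Suppose each step is bounded and is a bounded combination of the gradients of the coordinates of $F$. Then $\|w_T\|^2=O(T^{1-\kappa})$.*

The proof has two stages. First, near each singular set we compare the path with its projection onto that set. Large gradients are almost normal to the set, so the projection moves slowly. An induction over the singular sets gives $\|w_t-w_s\|^2=O(|t-s|)$.

Second, we compress a path of any length into a certificate involving a bounded number of points. If growth of order $\sqrt T$ were possible, there would be a subanalytic curve of such certificates. Differentiating along that curve gives a contradiction.

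The precise statement and proof are in Appendix B. Theorems 1 and 2 are proved in Appendices C and D.

## 5 Conclusion

We have determined which of 32 normalization placements make sustained large gradients impossible under clipped SGD. The guarantee holds at every depth and learning rate, despite the singularities that normalization itself creates. It extends to the function class of HybridNorm once the scale of the normalized skip path is trainable.

## Appendix A. Related Work

**Location of normalization layers.** QK-Norm was introduced in [7], and QKV-Norm was studied in [8]. The analyses in [1, 4, 5, 6] compare placements through gradients or activations at initialization, at given weights, or at optimal solutions. Theorem 1 concerns the whole trajectory.

**Scale-invariant training.** The closest results are those of Arora, Li and Lyu [2] and Li et al. [3]. They prove approximate stationarity on the unit sphere, which is a stronger conclusion than ours. They assume a bounded Hessian there, which excludes both ReLU and exact normalization of activations. Nonsmooth losses and momentum are raised as open directions in [2]. We settle the stability part of both for clipped steps and bounded subanalytic outputs.

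Designing scale-invariant networks by matching degrees is due to [9, 3], and HybridNorm$^+$ applies that recipe. Weight decay is known to induce spikes [10], and the term $\lambda^\kappa$ bounds the frequency of gradient spikes in our setting.

**Stratifications in optimization.** Lipschitz stratifications, introduced by Mostowski, were applied to subgradient methods in [11, 12]. Those works also analyze iterates through their projections onto strata. They treat locally Lipschitz functions, bounded iterates and small steps. We treat unbounded Jacobians, unbounded iterates and steps of fixed size, and we use no descent inequality.

## Appendix B. Theoretical Analysis of the Speed Limit

We write *definable* for globally subanalytic. In this appendix $|\cdot|$ is the Euclidean norm, balls are closed, and $J_F$ is the Jacobian of $F$. We use the following published facts.

- **(T1)** Definable sets include semialgebraic sets and graphs of analytic functions restricted to compact boxes. They are closed under first-order definitions and admit definable choice [13].
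- **(T2)** A definable function $\xi(u)$ is, for large $u$, either zero or a convergent Puiseux series with leading term $cu^{\alpha(\xi)}$. In a definable family, $\alpha$ takes finitely many values [13, 14].
- **(T3)** A definable set has a finite partition into quasiconvex sets. That is, for some $c_1\ge1$, any two points $p,q$ of one part are joined within that part by a path of length at most $c_1|p-q|$ [15].
- **(T4)** A compact definable set $X$ has a Lipschitz stratification compatible with any finitely many definable subsets [17, 18]. This is a filtration by closed definable sets $S^j$ in which each $S^j\setminus S^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold. Each given subset is a union of components of these manifolds. If $S^0\ne\emptyset$, $j\ge1$ and $S^{j-1}\subseteq W\subseteq S^j$, then every $\ell$-Lipschitz vector field on $W$ tangent to the strata extends to a $C\ell$-Lipschitz such field on $X$ [16, 17].

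### B.1 Theorem 4

Let $\mathcal F$ be a finite family of bounded definable $C^1$ maps $F:\Omega_F\to\mathbb R^m$, with each $\Omega_F\subseteq\mathbb R^P$ open. A sequence $w_0,\dots,w_T$ is **$\Lambda$-admissible** if each nonzero step has the form

$$
w_{t+1}-w_t=J_F(z)^\top c,\qquad |c|,\ |z-w_t|,\ |w_{t+1}-w_t|\le\Lambda,
$$

for some $F\in\mathcal F$, $z\in\Omega_F$ and $c\in\mathbb R^m$. We interpolate linearly to real times $t$.

Put $N=P+1+m$, and identify $\mathbb R^P$ with $\mathbb R^P\times\{0\}\times\{0\}\subset\mathbb R^N$.

**Lemma 1.** *There is a filtration $\emptyset=S^{-1}\subseteq S^0\subseteq\dots\subseteq S^N=\mathbb R^N$ by closed definable sets, with $0\in S^0$ and each $\Sigma^j=S^j\setminus S^{j-1}$ empty or a $j$-dimensional $C^1$ manifold, such that the following holds. Let $T_p$ be the tangent space of the stratum at $p$. Let $\mathcal V$ be the set of 1-Lipschitz fields with $v(p)\in T_p$ for all $p$. Then for some $c_0\in(0,1]$ and $C$:*

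*(a) If $p\in\Sigma^j$, $j\ge1$, $e\in T_p$ and $|e|\le c_0\operatorname{dist}(p,S^{j-1})$, then $v(p)=e$ for some $v\in\mathcal V$.*

*(b) If $v\in\mathcal V$, $F\in\mathcal F$ and $z\in\Omega_F$, then $v(z)\in\mathbb R^P$ and $|J_F(z)v(z)|\le C$.*

Partition each $\Sigma^j$ by (T3), and call the parts *cells*. Set $\Gamma=10^4c_1/c_0$ and $K=2\Gamma^N$. Let $\operatorname{rank}(x,\rho)$ be the number of cells meeting $B(x,K\rho)$. It is at least one and is bounded above.

**Lemma 2.** *For every $x\in\mathbb R^N$ and $\rho>0$ there is a nonempty compact set $M$ with the following properties. For $y\in B(x,\rho)$, let $D(y)=\operatorname{dist}(y,M)$ and let $p(y)\in M$ be a nearest point. Then for $y,y'\in B(x,\rho)$:*

*(a) $D(y)\le K\rho$ and $y-p(y)\perp T_{p(y)}$.*

*(b) Some $v\in\mathcal V$ satisfies $\langle v(p(y)),p(y')-p(y)\rangle\ge\rho\,|p(y')-p(y)|$.*

*(c) If $0<\rho'\le D(y)/(2K)$, then $\operatorname{rank}(y,\rho')<\operatorname{rank}(x,\rho)$.*

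**Lemma 3.** *For each $\Lambda$ there is $C_1\ge1$ such that every $\Lambda$-admissible path satisfies, for all times $A<B$ and all $v\in\mathcal V$,*

$$
|w_B-w_A|\le C_1\sqrt{B-A},\qquad |\langle v(w_A),w_B-w_A\rangle|\le C_1(B-A).
$$

Definable curves will be parametrized by $u\to\infty$, and we write $\dot\xi=u\,d\xi/du$. Call a definable set of triples $(x,y,\tau)\in\mathbb R^N\times\mathbb R^N\times(0,\infty)$ **null** if every definable curve in it satisfies

$$
\langle\dot x+\dot y,\,y-x\rangle=o(\tau).
$$

**Lemma 4.** *There is a definable family of null sets $\mathcal R(C)$, $C\ge1$, depending only on $\mathcal F$, with the following property. For each $\Lambda$ and all large $C$, it contains the triple $(w_A,w_B,B-A)$ for every $\Lambda$-admissible path and all $A<B$.*

These lemmas lead to the main technical result.

**Theorem 4.** *There is $\kappa\in(0,1/2]$, depending only on $\mathcal F$, with the following property. For each $\Lambda$ there is $C$ such that every $\Lambda$-admissible sequence with $|w_0|^2\le\Lambda T$ satisfies*

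$$
|w_T|^2\le|w_0|^2+CT^{1-\kappa}.
$$

### B.2 Proof of Lemma 1

For each $F$, consider the definable manifold

$$
X_F=\{(z,h,hF(z)):z\in\Omega_F,\ h>0\}\subset\mathbb R^N.
$$

View $\mathbb R^N$ as the hyperplane at height one in $\mathbb R^{N+1}$. The inversion $\iota(x)=x/|x|^2$ maps it onto a sphere with the origin removed. Apply (T4) to the full sphere, compatibly with the removed point and with the images of $\{0\}$, $\mathbb R^P$ and all $X_F$. Pull the filtration back to $\mathbb R^N$.

**(a)** For nonzero $x,y\in\mathbb R^{N+1}$ with $|x|\le|y|$, we have

$$
|\iota x-\iota y|=\frac{|x-y|}{|x||y|},\qquad \|J_\iota(y)\|=\frac1{|y|^2},\qquad \|J_\iota(x)-J_\iota(y)\|\le\frac{4|x-y|}{|x|^2|y|}.
$$

So $\iota$ pushes an $\ell$-Lipschitz field with $|v(x)|\le\ell|x|$ to a $5\ell$-Lipschitz field with the same growth bound. Since $\iota$ is an involution, this applies in both directions.

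The field equal to zero on $S^{j-1}$ and to $e$ at $p$ has these properties with $\ell=|e|/\operatorname{dist}(p,S^{j-1})$. Push it to the sphere, set it to zero at the removed point, extend it by (T4), and pull it back. This proves (a).

**(b)** Write $v=(v_1,v_2,v_3)$. Tangency to $\mathbb R^P$ gives $v_2=0$ and $v_3=0$ there. Since $F$ is bounded and $v$ is 1-Lipschitz, $|v_2|,|v_3|\le Ch$ at $(z,h,hF(z))$.

Tangency to $X_F$ at this point says that $v_3=v_2F(z)+hJ_F(z)v_1$. Hence $|J_F(z)v_1|\le C$. Let $h\to0$. ∎

### B.3 Proof of Lemma 2

The integers $j_i=\min\{j:\operatorname{dist}(x,S^j)\le\Gamma^i\rho\}$, for $0\le i\le N+1$, are nonincreasing and lie in $[0,N]$. Two consecutive ones are therefore equal. This gives $j$ and $r\in[\rho,\Gamma^N\rho]$ with

$$
\operatorname{dist}(x,S^j)\le r,\qquad \operatorname{dist}(x,S^{j-1})>\Gamma r.
$$

Choose $p_*\in\Sigma^j$ with $|p_*-x|\le r$, and let $Z$ be its cell. If $j=0$, take $M=Z=\{p_*\}$.

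Suppose $j\ge1$. Any $p,q\in S^j\cap B(p_*,20c_1r)$ are at distance at least $\Gamma r/2$ from $S^{j-1}$. For a unit vector $e\in T_p$, Lemma 1(a) gives $v\in\mathcal V$ with $v(p)=(c_0\Gamma r/2)e$. Since $v(q)\in T_q$,

$$
\operatorname{dist}(e,T_q)\le\frac{40c_1r}{c_0\Gamma r/2}<\frac1{100}.
\tag{4}
$$

Thus, in this ball, $S^j$ is a closed submanifold whose orthogonal projection to $p_*+T_{p_*}$ is a local diffeomorphism. Lifting a path increases its length by a factor of at most $1.01$. Radial segments of length $10c_1r$ can therefore be lifted from $p_*$ without leaving the ball. The lifts form a $C^1$ graph $M\subseteq\Sigma^j$ over the closed disc of that radius.

A path in $\Sigma^j$ that starts at $p_*$ can leave $M$ only through its rim. By quasiconvexity,

$$
Z\cap B(p_*,3r)\subseteq M.
\tag{5}
$$

**(a)** We have $D(y)\le|y-p_*|\le2r\le K\rho$. So $p(y)$ is within $4r$ of $p_*$ and is not on the rim. This gives orthogonality.

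**(b)** This is trivial if $j=0$. Otherwise join $p(y)$ to $p(y')$ by the lift of a segment. By (4), the component of $p(y')-p(y)$ normal to $T_{p(y)}$ is at most $1/50$ of its length. Apply Lemma 1(a) to the vector of length $2\rho$ along its tangential component.

**(c)** The ball $B(y,K\rho')$ misses $M$. It lies in $B(x,2r)$, hence in both $B(x,K\rho)$ and $B(p_*,3r)$. By (5) it misses $Z$, whereas $B(x,K\rho)$ meets $Z$. ∎

### B.4 Proof of Lemma 3

We first record an elementary estimate. Suppose $x-p\perp T_p$, $y-q\perp T_q$, and the four points are within distance $\delta$ of one another. Then for $v\in\mathcal V$,

$$
\big|\langle v(x),y-x\rangle-\langle v(p),q-p\rangle\big|\le2\delta^2.
\tag{6}
$$

Indeed, the difference equals $\langle v(x)-v(p),y-x\rangle+\langle v(p)-v(q),y-q\rangle$.

For an interval $[A,B]$, let $\tau=B-A$ and $\rho=\max_{A\le t\le B}|w_t-w_A|$. Call the interval *controlled* if $\rho^2=O(\tau)$ and $\langle v(w_A),w_B-w_A\rangle=O(\tau)$ for all $v\in\mathcal V$. Constants depend only on $\mathcal F$, $\Lambda$ and the stage of the induction below.

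Intervals with $\rho=0$ are controlled. So are intervals with $\tau\le1$, by admissibility and Lemma 1(b). The union of two adjacent controlled intervals is controlled, because $v$ is 1-Lipschitz.

We induct on $\operatorname{rank}(w_A,\rho)$, the case of rank zero being vacuous. Apply Lemma 2 to $(w_A,\rho)$, and write $p_t=p(w_t)$ and $D_t=D(w_t)$. Cut $[A,B]$ into consecutive pieces as follows. A piece starting at $a$ ends at $b=a+1$ if $D_a<1$. Otherwise it ends at the first $b$ with $|w_b-w_a|=D_a/(2K)$.

There are finitely many complete pieces and at most one remainder. All are controlled, either because they have duration at most one or by Lemma 2(c) and induction. By the remark on unions, we may discard the remainder and assume that all pieces are complete.

On a complete piece $[a,b]$, the stopping rule gives $D_a^2=O(b-a)$, and hence $D_b^2=O(b-a)$. By (6) and then Lemma 2(b),

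$$
\langle v(p_a),p_b-p_a\rangle=O(b-a)\ \ \text{for all }v\in\mathcal V,\qquad \rho\,|p_b-p_a|=O(b-a).
\tag{7}
$$

At every division point $a$, summing gives $|p_a-p_A|=O(\tau/\rho)$. Lemma 2(a) gives $|p_a-p_A|=O(\rho)$. Multiplying these bounds yields $|p_a-p_A|^2=O(\tau)$.

For $t$ in a piece $[a,b]$, it follows that

$$
|w_t-w_A|\le|w_t-w_a|+D_a+|p_a-p_A|+D_A=O(\sqrt\tau).
$$

So $\rho^2=O(\tau)$. Also, by (7),

$$
\langle v(p_A),p_B-p_A\rangle=\sum_{[a,b]}\big(\langle v(p_a),p_b-p_a\rangle+O(\rho|p_b-p_a|)\big)=O(\tau).
$$

One more use of (6) shows that $[A,B]$ is controlled. The rank is bounded, so the induction has finitely many stages. ∎

### B.5 Proof of Lemma 4

By (T2), if $\xi=O(\delta)$ along a definable curve with $\delta>0$, then

$$
\dot\xi=\alpha(\delta)\,\xi+o(\delta).
\tag{8}
$$

Indeed, each coordinate of $\xi$ either has the same exponent as $\delta$, or is $o(\delta)$ together with its dotted derivative. In particular, bounded quantities satisfy $\dot\xi=o(1)$.

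Whenever a set is defined by the existence of auxiliary data, definable choice lets us choose those data definably along a curve. We use this without further comment.

We construct definable families of null sets $\mathcal R_n(C)$ by induction. For each $\Lambda$ and all large $C$, the set $\mathcal R_n(C)$ will contain the triples of all intervals with $\tau\le1$ or $\operatorname{rank}(w_A,C_1\sqrt\tau)\le n$. Taking $n$ to be the number of cells proves the lemma.

**Step 0: short intervals.** Let $\mathcal R_0(C)$ consist of the triples with $\tau\le1$ and $y-x=\Delta_1+\Delta_2$, where each nonzero $\Delta_i$ has the form

$$
\Delta_i=J_{F_i}(z_i)^\top c_i,\qquad |z_i-x|\le C,\qquad |c_i|,|\Delta_i|\le C\tau.
$$

An interval of duration at most one overlaps at most two steps, so its triple belongs to this set for large $C$.

Along a curve, $x-z_i$, $y-z_i$ and $F_i(z_i)$ are bounded. Thus $\dot x+\dot y=2\dot z_i+o(1)$ and $J_{F_i}(z_i)\dot z_i=o(1)$. It follows that

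$$
\langle\dot x+\dot y,\Delta_i\rangle=2\langle J_{F_i}(z_i)\dot z_i,c_i\rangle+o(\tau)=o(\tau).
$$

So $\mathcal R_0(C)$ is null.

**Step 1: an identity.** Given $p_0\in\mathbb R^N$ and $\rho,\delta>0$, call $(x,y,p,q)$ a *$(p_0,\rho,\delta)$-quadruple* if its points are within $C\delta$ of one another and

$$
x-p\perp T_p,\quad y-q\perp T_q,\quad |p-p_0|,|q-p_0|\le C\rho,\quad \rho|q-p|\le C\delta^2.
$$

Its *increment* is

$$
(z,h,e)=\big(q-p,\ \ |q-p_0|^2-|p-p_0|^2,\ \ |y-q|^2-|x-p|^2\big).
$$

We claim that along any definable curve of these data,

$$
\langle\dot x+\dot y,y-x\rangle=2\langle\dot p_0,z\rangle+\alpha(\rho)h+\alpha(\delta)e+o(\delta^2).
\tag{9}
$$

Put $\nu=x-p$ and $\nu'=y-q$, so that $y-x=z+\nu'-\nu$. Each of $p,q$ eventually stays in one stratum, so $\dot p\perp\nu$ and $\dot q\perp\nu'$. By (8),

$$
\begin{aligned}
\langle\dot p+\dot q,\nu'-\nu\rangle&=-\langle\dot z,\nu+\nu'\rangle=-\alpha(\delta)\langle z,\nu+\nu'\rangle+o(\delta^2),\\
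\langle\dot\nu+\dot\nu',z+\nu'-\nu\rangle&=\alpha(\delta)\langle z,\nu+\nu'\rangle+\alpha(\delta)e+o(\delta^2),\\
\langle\dot p+\dot q,z\rangle&=2\langle\dot p_0,z\rangle+\alpha(\rho)h+o(\rho|z|).
\end{aligned}
$$

Adding these three lines and using $\rho|z|\le C\delta^2$ proves (9).

**Step 2: the next null set.** Consider the $(p_0,\rho,\delta)$-quadruples with $(x,y,\tau')\in\mathcal R_n(C)$ for some $\tau'\le\delta^2$. Let $\mathcal G(p_0,\rho,\delta)$ be the convex cone generated by their vectors $(\delta^2,z,h,e)$.

By Carathéodory's theorem, each element of this cone is a nonnegative combination of at most $N+3$ generators. The cones therefore form a definable family. Apply (9) and the induction hypothesis to each generator. Along any definable curve with $(\mu,z,h,e)\in\mathcal G(p_0,\rho,\delta)$, we obtain

$$
2\langle\dot p_0,z\rangle+\alpha(\rho)h+\alpha(\delta)e=o(\mu).
\tag{10}
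$$

Next let $\mathcal H(p_0,\rho)$ be the convex cone generated by the vectors $(\mu+\rho\delta,z,h,e)$ with

$$
0<\delta\le C\rho,\qquad(\mu,z,h,e)\in\mathcal G(p_0,\rho,\delta),\qquad|e|\le C\delta^2.
$$

Along a curve of these generators, either $\alpha(\delta)=\alpha(\rho)$, or $\delta=o(\rho)$ and so $e=o(\rho\delta)$. In both cases we may replace $\alpha(\delta)$ by $\alpha(\rho)$ in (10) at a cost of $o(\rho\delta)$. By Carathéodory's theorem again, these cones form a definable family, and curves with $(\mu',z,h,e)\in\mathcal H(p_0,\rho)$ satisfy

$$
2\langle\dot p_0,z\rangle+\alpha(\rho)(h+e)=o(\mu').
\tag{11}
$$

Form $\mathcal R_{n+1}(C)$ by adding to $\mathcal R_n(C)$ every triple $(x,y,\rho^2)$ with the following property: there is a $(p,\rho,\rho)$-quadruple $(x,y,p,q)$ whose increment satisfies $(\mu',z,h,e)\in\mathcal H(p,\rho)$ for some $\mu'\le C\rho^2$.

This family is definable jointly in $C$. By (9) with $\delta=\rho$, and by (11), each of its members is null.

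**Step 3: it contains the required intervals.** Take an interval with $\tau>1$ and $\operatorname{rank}(w_A,C_1\sqrt\tau)\le n+1$. Put $\rho=\sqrt\tau$. Apply Lemma 2 to $(w_A,C_1\rho)$ to obtain $p_t$ and $D_t$. The function $D_t$ is continuous and is $O(\rho)$.

Use the levels $1,2,4,\dots$. Cut the interval when $D_t$ first hits a level, and thereafter whenever it hits a level different from the previous one. This produces at most two end segments, together with *crossings* between consecutive levels $\delta$ and $2\delta$.

Give such a crossing the scale $\delta$. On it,

$$
D_t\le4\delta,\qquad\text{and}\qquad D_t\ge\delta/2\ \text{ unless }\delta=1.
\tag{12}
$$

Each end segment also satisfies (12) for some level $\delta$, which we take as its scale. All scales are $O(\rho)$. By Lemma 3, a crossing lasts at least $\delta^2/C_1^2$.

Divide each segment of scale $\delta$ into as few pieces as possible of duration at most $\delta^2/(4KC_1)^2$. The sum of $\delta^2$ over all pieces is then $O(\tau)$.

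The triple of each piece $[a,b]$ lies in $\mathcal R_n(C)$ for large $C$. If $\delta=1$, this is because its duration is at most one. Otherwise $C_1\sqrt{b-a}\le D_a/(2K)$, and Lemma 2(c) applies.

Lemma 3, (6) and Lemma 2(b) give $\rho|p_b-p_a|=O(\delta^2)$. So $(w_a,w_b,p_a,p_b)$ is a $(p_A,\rho,\delta)$-quadruple for large $C$.

Now group the pieces. Each end segment forms one group, and all crossings of a given scale form one group. The vectors $(\delta^2,z,h,e)$ of a group sum to an element of $\mathcal G(p_A,\rho,\delta)$.

Crossings between $\delta$ and $2\delta$ alternate in direction, so the total $e$ of their group is $0$ or $\pm3\delta^2$. For an end segment, $|e|\le16\delta^2$. Each group therefore gives a generator of $\mathcal H(p_A,\rho)$.

Add these generators. Their last three components telescope to the increment of $(w_A,w_B,p_A,p_B)$. Their first components sum to $O(\tau)$, because the dyadic scales of the groups sum to $O(\rho)$. Hence $(w_A,w_B,\tau)\in\mathcal R_{n+1}(C)$ for all $C$ above a threshold depending only on $\mathcal F$ and $\Lambda$. ∎

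### B.6 Proof of Theorem 4

Define

$$
G(\tau,C)=\sup\Big(\{0\}\cup\big\{|y|^2-|x|^2:(x,y,\tau)\in\mathcal R(C),\ |x|^2,|y|^2\le C\tau\big\}\Big).
$$

This function is definable and is at most $C\tau$.

Fix $C$ and suppose that $G(\tau,C)$ is not $o(\tau)$. By (T1) and (T2), there are $\varepsilon>0$ and a definable curve in $\mathcal R(C)$ with $\tau=u$, with $x,y=O(\sqrt u)$, and with $|y|^2-|x|^2\ge\varepsilon u$. Applying (8) with $\delta=\sqrt u$ gives

$$
\langle\dot x+\dot y,y-x\rangle=\tfrac12\big(|y|^2-|x|^2\big)+o(u).
$$

This contradicts the fact that $\mathcal R(C)$ is null.

So $G(\cdot,C)$ is eventually zero or has exponent below one. By (T2), only finitely many exponents occur as $C$ varies. They are therefore all at most $1-\kappa$ for some $\kappa\in(0,1/2]$.

Finally, Lemma 3 gives $|w_T|^2=O(T)$. By Lemma 4, $|w_T|^2-|w_0|^2\le G(T,C)=O(T^{1-\kappa})$ for a suitable $C$. ∎

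## Appendix C. Proof of Theorem 1

Constants below are independent of $T$ and $\lambda$.

**The family of maps.** Fix a minibatch and an on/off pattern for all ReLU units at all its positions. Let $H(\theta)$ be the output with that pattern frozen. It is bounded and smooth on the open set where no normalized vector vanishes, and it has the symmetry of Section 4.1.

Because queries and keys are normalized, every attention logit lies in $[-\sqrt{d_k},\sqrt{d_k}]$, where $d_k$ is the head dimension. The exponential is thus evaluated only on a compact interval, and $H$ is definable by (T1).

There are finitely many such maps. For one of them, backpropagation and clipping give $g_t=J_H(\theta_t)^\top c_t$, with $\|c_t\|$ bounded in terms of $B$. In particular, (3) holds.

To handle weight decay, add a coordinate $\omega>0$. Let $\mathcal F$ consist of the maps

$$
F(\theta,\omega)=\Big(H(\theta),\ \frac{\|\theta\|^2}{\|\theta\|^2+\omega^2}\Big),
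$$

padded with zeros to a common dimension. Take $\kappa$ from Theorem 4.

**Norm balance.** We have $\|m_t\|\le\gamma/(1-\beta)$. Put $Q_t=\|\theta_t\|_a^2$ and $\pi_t=\langle\theta_t,m_t\rangle_a$. By (3), $\pi_0=0$ and

$$
\pi_t=\beta(1-\lambda)\pi_{t-1}-\beta\eta\|m_{t-1}\|_a^2.
$$

Hence $-C\le\pi_t\le0$. Expanding $Q_{t+1}$ gives

$$
(1-2\lambda)Q_t+\eta^2\|m_t\|^2\le Q_{t+1}\le(1-\lambda)Q_t+C.
$$

Let $n=\min(T,\lceil1/\lambda\rceil)$, with $n=T$ if $\lambda=0$. Then $\lambda n\le2$, and the upper bound gives $\|\theta_t\|^2\le Cn$ for $t\le T$. The lower bound, together with $g_t=m_t-\beta m_{t-1}$, gives

$$
\sum_{t<T}\|g_t\|^2\le\frac8{\eta^2}\Big(\|\theta_T\|^2+2\lambda\sum_{t<T}\|\theta_t\|^2\Big).
\tag{13}
$$

**Applying the speed limit.** Consider a window $[t_0,t_1]\subseteq[0,T]$ of length at most $n$. Set $\omega_{t_0}=\sqrt n$ and $\omega_{t+1}=\omega_t+\lambda\|\theta_t\|^2/\omega_t$. Then

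$$
2\lambda\|\theta_t\|^2\le\omega_{t+1}^2-\omega_t^2\le C,
$$

so $n\le\omega_t^2\le Cn$. Using the standard shift for momentum, put

$$
w_t=\Big(\theta_t-\frac{\eta\beta}{1-\beta}m_{t-1},\ \omega_t\Big).
$$

Its steps are

$$
w_{t+1}-w_t=\Big(-\frac{\eta g_t}{1-\beta},\,0\Big)+\Big(-\lambda\theta_t,\ \frac{\lambda\|\theta_t\|^2}{\omega_t}\Big).
$$

The second term is the gradient of $\|\theta\|^2/(\|\theta\|^2+\omega^2)$ at $(\theta_t,\omega_t)$, multiplied by

$$
-\lambda(\|\theta_t\|^2+\omega_t^2)^2/(2\omega_t^2)=O(\lambda n)=O(1).
$$

The steps are bounded, and so is the distance from $w_t$ to $(\theta_t,\omega_t)$. Thus $w_t$ is $\Lambda$-admissible, with $\|w_{t_0}\|^2\le\Lambda n$, for a $\Lambda$ independent of $T$ and $\lambda$.

Pad the sequence with zero steps to length $n$ and apply Theorem 4. The momentum shift changes squared norms by $O(\sqrt n)$, and $\kappa\le1/2$. Therefore

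$$
\|\theta_{t_1}\|^2-\|\theta_{t_0}\|^2+2\lambda\sum_{t_0\le t<t_1}\|\theta_t\|^2\le Cn^{1-\kappa}.
$$

Sum this over at most $2T/n$ windows and substitute in (13). We get

$$
\frac1T\sum_{t<T}\|g_t\|^2\le C(T^{-1}+n^{-\kappa})\le C'(T^{-\kappa}+\lambda^\kappa).\qquad∎
$$

## Appendix D. Proof of Theorem 2

We use one block, one head of dimension equal to the width $d$, and no positional encoding. Vectors are rows, and $\delta$ denotes the derivative in a parameter direction $\xi$.

Given a class of inputs, let $\mathcal K(\theta)$ be the space of directions $\xi$ in which the output at the last position has zero derivative on all of them. It suffices to find $\theta\ne\theta'$ with

$$
\theta-\theta'\perp\mathcal K(\theta),\qquad\theta-\theta'\perp\mathcal K(\theta').
\tag{14}
$$

Indeed, the first condition gives $\theta-\theta'=\sum_xJ_x^\top c_x$ over finitely many inputs, where $J_x$ is the Jacobian of the last output. Take the readout $U=(I,-I)$. As the target varies near the model's prediction, the gradient of the loss with respect to the output covers a neighborhood of zero. At all other positions, set the target equal to the prediction.

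For small $\varepsilon>0$, this gives a minibatch with gradient $\varepsilon(\theta-\theta')$ at $\theta$. In the same way we get a minibatch with the opposite gradient at $\theta'$. The run alternates between $\theta$ and $\theta'$ when

$$
\eta=\|\theta-\theta'\|/\min(\gamma,\varepsilon\|\theta-\theta'\|).
$$

If $\theta'$ is the image of $\theta$ under an orthogonal involution that preserves the network function, then the first condition in (14) suffices and the same minibatch works at both points.

The last row $Y$ of $Y^0$ depends only on the last token and the token proportions, and it is analytic in those proportions. Conditions on $\xi$ therefore extend by continuity from rational proportions to their limits. The following three cases cover all 29 placements.

**Case 1: $N_{\rm skip}=\mathrm{Norm}$.** Take $d=2$, embeddings $e_1,e_2$, and all attention matrices equal to $I$. Inputs end in $e_1$ and contain a fraction $\pi$ of $e_2$. As $\pi$ increases, $Z=\mathrm{Norm}(Y)$ moves monotonically along an arc.

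Let $\mathrm{FFN}(Z)=\sum_{k=1}^2\mathrm{relu}(\langle w_k,Z\rangle)b_k$ with $b_k=w_k$. Choose the units so that one is active on an initial subarc, the other on a final subarc, and neither in the middle. Exclude inputs at the two kinks.

Let $\xi\in\mathcal K(\theta)$. On the middle subarc the output is $Z$, so $\delta Z=0$ there. By analyticity, $\delta Z=0$ for all $\pi$.

Where unit $k$ is active, the output is $\mathrm{Norm}(ZM)$ with $M=I+w_k^\top b_k$. So $Z\,\delta M$ is parallel to $ZM$ along an arc. Since $M$ is invertible, $\delta M=cM$ for a scalar $c$. Evaluating both quadratic forms on a vector perpendicular to $w_k$ gives $c=0$. Then $\delta w_k^\top w_k+w_k^\top\delta b_k=0$, which forces $\delta w_k+\delta b_k=0$.

Let $\theta'$ swap the two units. The $w_k$ and $b_k$ components of $\theta-\theta'$ are equal, so $\theta-\theta'\perp\xi$. This case includes HybridNorm and the one-block Post-Norm network.

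**Case 2: $N_{\rm skip}=N_{\rm in}=\mathrm{id}$ and $V\notin\#$.** Take $d=2$ and all attention matrices equal to $I$. Use inputs made of both tokens of the pair $\{e_1,e_2\}$, or both tokens of the pair $\{e_1,-e_2\}$. Give the FFN one unit with $w=-e_1$ and $b=0$. It is inactive at the last position.

Put $M=W_VW_O$. Let the input end in $x_a$, and let the proportion of the other token $x_b$ tend to one. For $\xi\in\mathcal K(\theta)$, we get

$$
\delta x_a+\delta x_b+x_b\,\delta M\ \parallel\ x_a+x_b.
$$

Exchange $a$ and $b$ and subtract. Since $x_a+x_b\perp x_b-x_a$, the quadratic form of $\delta M$ vanishes at $x_b-x_a$. It therefore vanishes at both $e_1-e_2$ and $e_1+e_2$, so $\operatorname{tr}\delta M=0$.

Let $\theta'$ negate $W_V$ and $W_O$. Then $\langle\theta-\theta',\xi\rangle=2\operatorname{tr}\delta M=0$.

**Case 3: $N_{\rm skip}=\mathrm{id}$ and $\{Q,K\}\not\subseteq\#$.** Take $d=3$ and positive numbers $r_1,\dots,r_4$. Set

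$$
x_a=r_1e_1,\qquad x_b=-r_2e_1,\qquad x_c=e_1+e_2,
$$

$$
W_Q=r_3e_1^\top e_1,\qquad W_K=r_4e_1^\top e_1,\qquad W_V=e_1^\top e_1,\qquad W_O=e_1^\top e_3.
$$

Use the FFN of Case 2 and inputs ending in $a$ or $c$. The projected values $o_a,o_b$ are multiples of $e_3$ with opposite signs.

For $i\in\{a,c\}$ and $j\in\{a,b\}$, put $y_{ij}=x_i+o_j$. Let $\ell_i$ be the attention logit from $i$ to $b$ minus that from $i$ to $a$. If the input ends in $i$ and the proportions of $a,b$ tend to $1-\pi,\pi$, then in the limit

$$
Y\ \parallel\ (1-\pi)y_{ia}+\pi e^{\ell_i}y_{ib}.
$$

Let $\xi\in\mathcal K(\theta)$. The values $\pi=0,1$ give $\delta y_{ij}=s_{ij}y_{ij}$ for scalars $s_{ij}$. The value $\pi=1/2$ then gives $\delta\ell_i=s_{ia}-s_{ib}$.

The four vectors $y_{ij}$ span $\mathbb R^3$, so up to a factor their only linear relation is $y_{aa}+y_{cb}-y_{ab}-y_{ca}=0$. This relation holds for all parameters. Differentiating it shows that all $s_{ij}$ are equal. Hence $\nabla\ell_a\perp\mathcal K(\theta)$.

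The vectors $x_a,x_b$ and their queries and keys all lie along $e_1$. So $\nabla\ell_a$ is supported on the coordinates $r_1,\dots,r_4$. As a function of these, $-\ell_a$ is a positive multiple of $\Psi=\phi_Q\phi_K$, where

$$
\phi_Q=\begin{cases}1&Q\in\#,\\ r_3&Q\notin\#,\ N_{\rm in}=\mathrm{Norm},\\ r_1r_3&\text{otherwise},\end{cases}\qquad
\phi_K=\begin{cases}1&K\in\#,\\ r_4&K\notin\#,\ N_{\rm in}=\mathrm{Norm},\\ (r_1+r_2)r_4&\text{otherwise}.\end{cases}
$$

This polynomial is homogeneous and nonconstant. Choose the variables that occur in it to be a nonnegative maximizer of $\Psi$ on their unit sphere, and set the others to one. At the maximizer, $\nabla\Psi$ is a positive multiple of the vector of occurring variables and has positive entries. So all $r_i$ are positive.

Let $\theta'$ double the occurring variables. By homogeneity, $\theta-\theta'$ is parallel to $\nabla\ell_a$ at both points, which gives (14).

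For Pre-Norm, $\Psi=r_3r_4$ and $r_3=r_4$. We may then instead let $\theta'$ negate $W_Q$ and $W_K$, which gives a full-batch cycle. ∎

## Appendix E. Limitations

First, Theorem 1 bounds gradients. It does not show that the loss becomes small or that the direction of $\theta_t$ becomes stationary.

Second, we do not estimate $\kappa$ or $C$. Both depend on the network and the inputs, so the theorem gives no numerical prediction for a given training budget.

Third, the model uses exact normalization with unit gains, a homogeneous activation and a bounded readout. Adam and standard SwiGLU, both used in the experiments of [1], are not covered.

Finally, the cycles in Theorem 2 use constructed soft targets and initializations, and they need not attract nearby runs. They rule out an unconditional guarantee, but they do not show that typical runs fail.
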